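\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\eps{\varepsilon}
\def\hh{\widehat{h}}
\def\ph{\widehat{p}}
\def\Dh{\widehat{D}}
\def\Mh{\widehat{M}}
\def\prox{\mathrm{prox}}
\def\KL{\mathrm{KL}}
\def\dd{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Bounds on Prior Distribution Shifts\\ from Mismatched MAP Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Plug-and-play methods specify an image prior through a denoiser, and their guarantees under prior mismatch depend on the distance between two denoisers. Shoushtari, Liu, Hu, and Kamilov showed that log-concave priors with density ratio within $e^{\pm\eps^2/2}$ have MAP denoisers within $\sigma\eps$ at every noise level $\sigma$. They suggested that the denoiser distance can therefore serve as a proxy for distribution shift. Such a use requires a converse. This work proves one, with sharp dependence on the dimension $n$ and without smoothness or strong convexity. If the MAP denoisers are within $\sigma\eps$ for all $\sigma$, then the R\'enyi divergence of order $1/2$ is at most $(\pi^2/2)n\eps^2$, both between the priors and between their posteriors under any log-concave likelihood. When $n\eps^2$ is small, the Kullback--Leibler and $\chi^2$ divergences are also $O(n\eps^2)$. The MMSE denoisers are within $O(\sqrt n\,\sigma\eps)$, and the factor $\sqrt n$ is necessary. Finally, if $\eps\le1$ and the covariance of one prior has condition number at most $\kappa$, the largest possible R\'enyi divergence between the priors has order exactly $\eps^2\min\{n,\log(2n\kappa)\}$. For a total variation prior, the dimension costs only a logarithm.
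\end{abstract}

\section{Introduction}

Recovering an image from incomplete and noisy measurements requires prior knowledge of the image. \emph{Plug-and-play priors (PnP)} and \emph{regularization by denoising (RED)} supply this knowledge through a denoiser placed inside an iterative algorithm~\cite{pnp,red}. The prior density is never evaluated, and it is usually unknown.

The denoiser used for inference is often trained on a distribution other than that of the test images. Shoushtari, Liu, Hu, and Kamilov~\cite{source} analyzed RED in this situation. They assumed that the true denoiser $D_\sigma$ and the mismatched denoiser $\Dh_\sigma$ at noise level $\sigma$ satisfy
\begin{equation}\label{eq:mismatch}
\|D_\sigma(z)-\Dh_\sigma(z)\|\le\sigma\eps\quad\text{for all }z\in\R^n .
\end{equation}
Their Theorem~3 justifies this assumption for \emph{maximum a posteriori (MAP)} denoisers: if two log-concave priors have density ratio between $e^{-\eps^2/2}$ and $e^{\eps^2/2}$, then~\eqref{eq:mismatch} holds for every $\sigma$. They also proposed~\eqref{eq:mismatch} as a proxy for the shift between the priors.

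This proposal needs the opposite implication. \emph{If two MAP denoisers satisfy~\eqref{eq:mismatch} at every noise level, how different can the priors be?} The literal converse is false, since two Gaussians with equal variance and different means satisfy~\eqref{eq:mismatch} and have an unbounded density ratio. It is not clear that any converse should hold. A MAP denoiser locates a maximum and takes no account of volume. Moreover,~\eqref{eq:mismatch} permits the same amount of error in each of infinitely many octaves of $\sigma$.

This work answers the question up to absolute constants. The key fact is that denoising errors at well-separated noise levels, evaluated at suitably paired inputs, are nearly orthogonal. In $\R^n$, only about $n$ octaves can therefore contribute. We derive sharp bounds for priors, posteriors, and \emph{minimum mean squared error (MMSE)} denoisers. We also show that $n$ improves to $\log n$, and no further, for priors with well-conditioned covariance.

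\section{Background}

\noindent\textbf{Inverse problems.} Let $p=e^{-h}$ be a prior density on $\R^n$. A measurement with negative log-likelihood $g$ gives the posterior $p_g\propto e^{-g}p$. For example, $g(x)=\frac12\|y-Ax\|^2$ describes a linear measurement in white Gaussian noise. Denoising corresponds to $g(x)=\|x-z\|^2/(2\sigma^2)$. The mode of this posterior is the MAP denoiser
\[
D_\sigma(z)=\prox_{\sigma^2h}(z):=\mathop{\mathrm{arg\,min}}_{x}\Big\{\tfrac12\|x-z\|^2+\sigma^2h(x)\Big\},
\]
and its mean is the MMSE denoiser $M_\sigma(z)$. Hats denote the same objects for a second prior $\ph=e^{-\hh}$. Unmarked norms are Euclidean. The letters $c,C>0$ denote absolute constants that may change between occurrences.

\medskip\noindent\textbf{Distribution shifts.} Our main measure of shift is the R\'enyi divergence of order $1/2$,
\[
R(p,\ph):=-2\log\int\sqrt{p\,\ph}.
\]
It is symmetric, is additive over products, and bounds the squared total variation distance. We also use $\KL(p\|\ph)=\int p\log(p/\ph)$, its upper bound $\chi^2(p\|\ph)=\int p^2/\ph-1$, and the quadratic Wasserstein distance $W_2$.

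\medskip\noindent\textbf{Mismatched denoisers.} Mismatch analyses following~\cite{source} cover PnP-ADMM~\cite{admm} and proximal gradient methods~\cite{xu1,xu2}. These results concern the iterates of an algorithm. Renaud et al.~\cite{renaud} bound the distance between the stationary laws of two PnP Langevin samplers, at a fixed denoiser noise level and with problem-dependent constants. Wolf et al.~\cite{wolf} study how MMSE denoising responds to a Wasserstein perturbation of the prior.

The closest result in the direction considered here is Verd\'u's mismatched estimation identity~\cite{verdu}, which is used in~\cite{shift} to detect distribution shifts:
\begin{equation}\label{eq:verdu}
\KL(p\|\ph)=\int_0^\infty\E\|M_\sigma(X+\sigma N)-\Mh_\sigma(X+\sigma N)\|^2\,\frac{\mathrm d\sigma}{\sigma^3},\qquad X\sim p,\ N\sim\mathcal N(0,I).
\end{equation}
It concerns MMSE denoisers. Even for those, inserting a bound of the form $\sigma\eps$ gives an integral that diverges at both ends.

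\medskip\noindent\textbf{Other related work.} A proximal operator determines its convex function up to a constant~\cite{moreau,vilches}, and Attouch and Wets~\cite{aw} used proximal operators on bounded sets to define distances between convex functions. If $\hh$ is $\alpha$-strongly convex with a $\beta$-Lipschitz gradient, then~\eqref{eq:mismatch} at $\sigma^2=1/\beta$ gives $\|\nabla h-\nabla\hh\|\le2\eps\sqrt\beta$ almost everywhere. The logarithmic Sobolev inequality then yields $\KL(p\|\ph)\le2\eps^2\beta/\alpha$. This estimate is linear in the condition number and does not apply to nonsmooth priors such as \emph{total variation (TV)}.

Our proofs use the proximal average, which is known to interpolate between the arithmetic and epigraphical averages of convex functions~\cite{proxavg}. Combining infimal convolution with the Pr\'ekopa--Leindler inequality goes back to Maurey~\cite{maurey} and Bobkov and Ledoux~\cite{bl}.

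\medskip\noindent\textbf{Our contributions.} To our knowledge, these are the first bounds on prior shift that follow from MAP denoiser mismatch and log-concavity alone. The main new ingredient is the near-orthogonality estimate in Proposition~\ref{prop:orth}. Each theorem is accompanied by explicit priors showing that its dependence on the dimension is optimal.

\section{Theoretical Analysis}

The analysis uses two assumptions.

\begin{assumption}\label{as:lc}
The probability densities $p=e^{-h}$ and $\ph=e^{-\hh}$ have convex potentials $h,\hh:\R^n\to\R$.
\end{assumption}
This is the class of priors in~\cite[Theorem~3]{source}. Integrability implies that both potentials grow at least linearly and attain their minima.

\begin{assumption}\label{as:mis}
The MAP denoisers satisfy~\eqref{eq:mismatch} for every $\sigma>0$, with the same $\eps>0$.
\end{assumption}
This is the conclusion of that theorem. A single noise level would not suffice. For example, $\mathcal N(0,\lambda^2)$ and $\mathcal N(\sigma\eps,\lambda^2)$ satisfy~\eqref{eq:mismatch} at level $\sigma$, while their divergence tends to infinity as $\lambda\to0$.

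Below, a \emph{convex data-fidelity term} is a convex $g:\R^n\to\R\cup\{+\infty\}$ for which both posteriors are well defined. The choice $g=0$ gives the priors.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lc}--\ref{as:mis}, set $\Delta:=\frac{\pi^2}{2}n\eps^2$. Then
\begin{equation}\label{eq:mid}
h\Big(\frac{x+y}2\Big)+\hh\Big(\frac{x+y}2\Big)\le h(x)+\hh(y)+\Delta\quad\text{for all }x,y\in\R^n,
\end{equation}
and every convex data-fidelity term $g$ satisfies
\[
R(p_g,\ph_g)\le\frac{\pi^2}{2}\,n\eps^2 .
\]
For every $n$ and $\eps$, this bound fails if $\pi^2/2$ is replaced by a number below $1$.
\end{theorem}
See Appendix~\ref{app:main} for the proof. The bound does not depend on the measurement operator, the measurement noise, or the observed data. The next result gives the appropriate replacement for a uniform bound on the density ratio.

\begin{theorem}\label{thm:ratio}
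There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions~\ref{as:lc}--\ref{as:mis} hold with $\sqrt n\,\eps\le c_0$, and let $r:=p/\ph$ and $X\sim p$. Then
\[
\Prob\big(|\log r(X)|>u\sqrt n\,\eps\big)\le Ce^{-cu}\quad\text{for all }u>0,
\qquad
\KL(p\|\ph)\le\chi^2(p\|\ph)\le Cn\eps^2 .
\]
The same statements hold for the posteriors under any convex data-fidelity term.
\end{theorem}
See Appendix~\ref{app:ratio} for the proof. The roles of the priors can be exchanged, and Section~\ref{sec:gauss} shows that the scale $\sqrt n\,\eps$ is optimal.

The analysis in~\cite{source} allows both MAP and MMSE denoisers. The two coincide for Gaussian priors, so one might expect closeness to pass from one to the other without loss. The true loss is $\sqrt n$.

\begin{theorem}\label{thm:mmse}
Under Assumptions~\ref{as:lc}--\ref{as:mis},
\[
\|M_\sigma(z)-\Mh_\sigma(z)\|\le\pi\sqrt{2n}\;\sigma\eps\quad\text{for all }z\in\R^n,\ \sigma>0 .
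\]
Conversely, for every $n\ge2$ and $0<\eps\le1$, there are priors satisfying both assumptions and a noise level $\sigma$ such that $\|M_\sigma(0)-\Mh_\sigma(0)\|\ge c\sqrt n\,\sigma\eps$.
\end{theorem}
See Appendix~\ref{app:mmse} for the proof. The extremal priors for these theorems have widths spread over exponentially large ranges. The last result determines the worst case when that spread is limited.

\begin{theorem}\label{thm:cond}
Let $n\ge1$, $\kappa\ge1$, and $0<\eps\le1$. Let $R^\ast$ be the supremum of $R(p,\ph)$ over priors that satisfy Assumptions~\ref{as:lc}--\ref{as:mis} and for which the covariance matrix of $p$ has condition number at most $\kappa$. Then
\[
c\,\eps^2\min\{n,\log(2n\kappa)\}\le R^\ast\le C\,\eps^2\min\{n,\log(2n\kappa)\}.
\]
Moreover, $R^\ast\le\frac14\eps^2\log\kappa+C\eps^2\log(2n)$, and the coefficient $1/4$ cannot be reduced.
\end{theorem}
See Appendix~\ref{app:cond} for the proof. Only the covariance of one prior is restricted, and the Hessians may vanish or fail to exist. When $\kappa$ is polynomial in $n$, the priors are within $O(\eps\sqrt{\log(2n)})$ in total variation distance. This logarithm cannot be removed from the bound on $R$, even for identity covariance.

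\section{Evaluation on Explicit Priors}

This section presents three extremal families and one application. All evaluations are analytical.

\subsection{Gaussian Priors with Many Scales}\label{sec:gauss}

Fix $\kappa>1$, and let $\delta=(\log\kappa)/(2n)$ and $\lambda_i=e^{i\delta}$ for $1\le i\le n$. Let $p$ and $\ph$ have independent coordinates $\mathcal N(0,\lambda_i^2)$ and $\mathcal N(a\lambda_i,\lambda_i^2)$, respectively. The condition number is at most $\kappa$, and $R(p,\ph)=na^2/4$. The denoisers differ by $a\lambda_i\sigma^2/(\lambda_i^2+\sigma^2)$ in coordinate $i$. Since $\operatorname{sech}^2$ is unimodal with maximum $1$ and integral $2$,
\[
\frac{\|D_\sigma(z)-\Dh_\sigma(z)\|^2}{\sigma^2}=\frac{a^2}4\sum_{i=1}^n\operatorname{sech}^2(\log\sigma-i\delta)\le\frac{a^2}4\Big(1+\frac2\delta\Big).
\]
Choose $a$ so that the right side equals $\eps^2$. Then Assumption~\ref{as:mis} holds and
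\begin{equation}\label{eq:gauss}
R(p,\ph)=\eps^2\Big(\frac1n+\frac4{\log\kappa}\Big)^{-1}.
\end{equation}
As $\kappa\to\infty$, this tends to $n\eps^2$. In the same limit, $\KL(p\|\ph)$ tends to $2n\eps^2$, and the variance of the Gaussian variable $\log r(X)$ tends to $4n\eps^2$.

\subsection{Priors Separating MAP from MMSE Denoising}\label{sec:sep}

For $\xi,s\in\R$ and $0\le\ell\le1$, define
\[
\phi(\xi,s):=\log(e^s+2\cosh\xi),\qquad\phi_\ell(\xi,s):=\min_{|\eta|\le\ell}\phi(\xi-\eta,s).
\]
Let $N=n-1$, $0<\lambda\le1/N$, and $\lambda_i=2^{-i}\lambda$. The potentials are $h_0$ and $h_\ell$, up to normalization, where
\begin{equation}\label{eq:sep}
h_\ell(x,s):=\frac N2s^2+\sum_{i=1}^N\phi_\ell(x_i/\lambda_i,s),\qquad(x,s)\in\R^N\times\R .
\end{equation}
Increasing $\ell$ widens each coordinate $x_i$. At a given noise level, the MAP denoiser responds mainly to the few coordinates with $\lambda_i\approx\sigma$. The posterior mean of $s$ responds to the change of volume in all $N$ coordinates. Appendix~\ref{app:mmse} makes both statements quantitative.

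\subsection{Priors with Identity Covariance}\label{sec:iso}

For $N\ge2$, $\lambda>0$, and $0\le a\le1$, consider the convex potential
\begin{equation}\label{eq:iso}
f_a(x):=\tfrac12w_+^2+aw_+,\qquad w:=\|x\|/\lambda-(N-1),\qquad x\in\R^N,
\end{equation}
where $w_+=\max\{w,0\}$. When $\lambda$ is chosen to give identity covariance, the radius $\|x\|$ fluctuates at scale $N^{-1/2}$. Independent blocks of dimensions $2,4,8,\dots$ thus contain about $\log n$ scales that the covariance does not reveal. Appendix~\ref{app:cond} shows that each block contributes $c\eps^2$ to the divergence.

\subsection{The TV Prior}

On a rectangular grid of $n$ pixels, let $V(x):=\sum_{i\sim j}|x_i-x_j|+|x_1|$ and $p\propto e^{-\tau V}$ with $\tau>0$. The sum is anisotropic TV, and the last term makes the prior proper. The norm $V$ satisfies $\|x\|/\sqrt n\le V(x)\le5\sqrt n\|x\|$. Since $\tau V(X)$ has a gamma distribution with shape $n$, the covariance has trace at most $n^2(n+1)/\tau^2$. By the Cram\'er--Rao inequality, its eigenvalues are at least $1/(25n\tau^2)$. Hence $\kappa\le50n^4$. By Theorem~\ref{thm:cond}, every prior $\ph$ satisfying Assumptions~\ref{as:lc}--\ref{as:mis} with this $p$ and $\eps\le1$ has
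\[
R(p,\ph)\le C\eps^2\log(2n).
\]

\section{Conclusion}

For log-concave priors, MAP denoiser mismatch across all noise levels controls distribution shift. The R\'enyi divergence is at most of order $n\eps^2$ in general and $\eps^2\log(2n)$ for well-conditioned covariance, and both orders are attained. The results require the mismatch bound at all inputs, so they do not by themselves certify a network tested on finitely many images. We have not determined the best constant in Theorem~\ref{thm:main}, which lies in $[1,\pi^2/2]$, or the worst Kullback--Leibler divergence when $n\eps^2$ is large.

\section{Appendix}

Appendices~\ref{app:main}--\ref{app:cond} prove the four theorems. Appendix~\ref{app:useful} proves the two propositions on which they rest, and Appendix~\ref{app:back} states the published results that we use.

For $m\in\R^n$ and $t>0$, define
\begin{equation}\label{eq:G}
k(d):=h(m+d)+\hh(m-d),\qquad G_t(m):=\min_d\Big\{k(d)+\frac{\|d\|^2}t\Big\},
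\end{equation}
and let $d_t$ be the minimizer. We suppress the dependence of $k$ and $d_t$ on $m$. The function $G_t/2$ is the proximal average of $h$ and $\hh$. By Lemma~\ref{lem:moreau}, $d_t$ is continuous in $t$, and $G_t(m)$ decreases from $G_0(m):=k(0)$ to $G_\infty(m):=\inf k$, with
\begin{equation}\label{eq:deriv}
\partial_tG_t(m)=-\|d_t\|^2/t^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $m$ and put $b(\alpha):=d_t/\sqrt t$ for $t=e^{2\alpha}$. Propositions~\ref{prop:path} and~\ref{prop:orth} give
\[
0\le\ip{b(\alpha)}{b(\beta)}\le\frac{\eps^2}2\,\frac{\beta-\alpha}{\sinh(\beta-\alpha)}\qquad(\alpha,\beta\in\R).
\]
The integral of the right side over $\beta\in\R$ is $\pi^2\eps^2/4$.

For a compact interval $I$, consider the $n\times n$ matrix $B:=\int_Ib(\alpha)b(\alpha)^{\mathsf T}\dd\alpha$. Suppose $Be=\mu e$ with $\|e\|=1$ and $\mu>0$. The continuous function $F(\alpha):=\ip e{b(\alpha)}$ is not identically zero on $I$, and
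\[
\mu F(\alpha)=\int_IF(\beta)\ip{b(\beta)}{b(\alpha)}\dd\beta .
\]
Evaluating at a maximizer of $|F|$ on $I$ gives $\mu\le\pi^2\eps^2/4$. Thus $\int_I\|b\|^2=\operatorname{tr}B\le n\pi^2\eps^2/4$. Letting $I$ increase to $\R$ and using~\eqref{eq:deriv}, we obtain
\begin{equation}\label{eq:gap}
k(0)-\inf k=G_0(m)-G_\infty(m)=2\int_\R\|b(\alpha)\|^2\dd\alpha\le\Delta .
\end{equation}
This is~\eqref{eq:mid} with $x=m+d$ and $y=m-d$.

Adding $2g(m)\le g(x)+g(y)$ to~\eqref{eq:mid} and exponentiating gives
\[
\sqrt{p_g(m)\,\ph_g(m)}\ge e^{-\Delta/2}\sqrt{p_g(x)\,\ph_g(y)},\qquad m=(x+y)/2 .
\]
Lemma~\ref{lem:pl} yields $\int\sqrt{p_g\ph_g}\ge e^{-\Delta/2}$, that is, $R(p_g,\ph_g)\le\Delta$. The last assertion follows from~\eqref{eq:gauss} as $\kappa\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

We first show that
\begin{equation}\label{eq:mgf}
\E[r(X)^\gamma]\;\E[r(X)^{-\gamma}]\le1+C\gamma^2n\eps^2\quad\text{whenever }|\gamma|\sqrt n\,\eps\le c .
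\end{equation}
Fix a segment in $\R^n$ and a weight $\omega$ on it that is the exponential of an affine function. Let $\mu$ be the probability measure on the segment with density proportional to $\omega p$. Write $\E_I$ for the $\mu$-average over a subinterval $I$, and put $f:=r^{-1/2}$.

Inequality~\eqref{eq:mid} remains valid after restriction to $I$ and addition of the same affine function to both potentials. Lemma~\ref{lem:pl} in dimension one therefore gives $\E_If^2\le e^\Delta(\E_If)^2$. Let $\eta:=(e^\Delta-1)^{1/2}$. For small $c_0$, we have $\eta\le1/4$ and $\eta\le C\sqrt n\,\eps$. By Chebyshev's inequality, $|f/\E_If-1|\le2\eta$ on at least three quarters of the mass of $I$. On that set,
\[
|\log r+2\log\E_If|\le8\eta .
\]
Reparametrize the segment by the distribution function of $\mu$, which maps intervals to intervals. Lemma~\ref{lem:js} gives a number $a$ such that $\mu(|\log r-a|>u\eta)\le Ce^{-cu}$ for all $u>0$. If $U,U'$ are independent copies of $\log r$ under $\mu$, it follows that
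\[
\int r^\gamma\dd\mu\int r^{-\gamma}\dd\mu=\E\cosh\big(\gamma(U-U')\big)\le1+C\gamma^2\eta^2\quad\text{for }|\gamma|\eta\le c .
\]
The constants do not depend on the segment or the weight. Apply Lemma~\ref{lem:kls} to the functions $pr^\gamma$, $pr^{-\gamma}$, $(1+C\gamma^2\eta^2)p$, and $p$, with $F$ the indicator of a ball. Letting its radius tend to infinity proves~\eqref{eq:mgf}.

For small $c_0$, we may take $\gamma=2$. Since $\E[r^{-1}]=1$, Jensen's inequality gives $\E[r^2]\ge1$. Hence $\chi^2(\ph\|p)=\E[r^{-2}]-1\le Cn\eps^2$. By symmetry, the same bound holds for $\chi^2(p\|\ph)$, so $0\le\E\log r\le Cn\eps^2$.

Now take $\gamma=\pm c/(\sqrt n\,\eps)$ in~\eqref{eq:mgf}. The factor $\E[r^{-\gamma}]\ge\exp(-\gamma\E\log r)$ is bounded below by an absolute constant. Thus $\E[r^\gamma]\le C$, and Markov's inequality gives the tail bound.

For posteriors, multiply $F$ by $e^{-g}$. The ratio $p_g/\ph_g$ is a constant multiple of $r$, and that constant cancels in~\eqref{eq:mgf}. The remaining steps are unchanged. \qed

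\subsection{Proof of Theorem~\ref{thm:mmse}}\label{app:mmse}

\noindent\textbf{Upper bound.} We compare both posteriors with their geometric mean, a known device (see, for example,~\cite{shen}). Take $g(x)=\|x-z\|^2/(2\sigma^2)$, and let $q$ be the probability density proportional to $\sqrt{p_g\ph_g}$. Then
\[
\KL(q\|p_g)+\KL(q\|\ph_g)=R(p_g,\ph_g)\le\Delta .
\]
Lemma~\ref{lem:ot}(b) and the Cauchy--Schwarz inequality give
\[
\|M_\sigma(z)-\Mh_\sigma(z)\|\le W_2(q,p_g)+W_2(q,\ph_g)\le2\sigma\sqrt\Delta=\pi\sqrt{2n}\,\sigma\eps .
\]

\medskip\noindent\textbf{The MAP denoisers of~\eqref{eq:sep} are close.} The Hessian of $\phi$ is the covariance of a distribution on the points $(\pm1,0)$ and $(0,1)$. Thus $\phi$ is convex and $\nabla\phi$ is $1$-Lipschitz. The function $\phi_\ell$ is convex as a partial minimum, and $\phi_\ell(\xi,s)\ge(|\xi|-\ell)_+$. Assumption~\ref{as:lc} therefore holds after normalization.

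Let $T_\ell\xi:=\operatorname{sign}(\xi)(|\xi|-\ell)_+$. Since $\phi$ is even in $\xi$, we have $\partial_\xi\phi(0,s)=0$ and
\[
\phi_\ell(\xi,s)=\phi(T_\ell\xi,s),\qquad\nabla\phi_\ell(\xi,s)=(\nabla\phi)(T_\ell\xi,s).
\]
Fix $z$ and $\sigma$, and let $u=(x,s)=\prox_{\sigma^2h_0}(z)$. Define $u'=(x',s)$ by
\[
x_i'=x_i+\ell\lambda_i\operatorname{sign}(x_i)\ \text{ if }\lambda_i\le\sigma,\qquad x_i'=x_i\ \text{ if }\lambda_i>\sigma .
\]
Summing a geometric series gives $\|u-u'\|\le2\ell\sigma/\sqrt3$.

The vectors $\nabla\phi_\ell(x_i'/\lambda_i,s)$ and $\nabla\phi(x_i/\lambda_i,s)$ agree if $\lambda_i\le\sigma$, and otherwise differ by at most $\ell$. The number of indices with $\lambda_i>\sigma$ is at most $1/\sigma$, because it is zero unless $\sigma<1/N$. Treating the $x$ and $s$ components separately, we obtain
\[
\|\nabla h_\ell(u')-\nabla h_0(u)\|\le\ell\Big(\sum_{\lambda_i>\sigma}\lambda_i^{-2}\Big)^{1/2}+\frac\ell\sigma\le\Big(\frac2{\sqrt3}+1\Big)\frac\ell\sigma .
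\]
Now $z=u+\sigma^2\nabla h_0(u)$, while $u'=\prox_{\sigma^2h_\ell}(z')$ for $z':=u'+\sigma^2\nabla h_\ell(u')$. By nonexpansiveness,
\[
\|\prox_{\sigma^2h_\ell}(z)-u\|\le\|z-z'\|+\|u-u'\|\le(2\sqrt3+1)\ell\sigma\le5\ell\sigma .
\]
Thus Assumption~\ref{as:mis} holds for $\ell=\eps/5$ and every $\lambda\le1/N$.

\medskip\noindent\textbf{The MMSE denoisers of~\eqref{eq:sep} are far apart.} Take $z=0$ and $\sigma=N^{-1/2}$. The posterior density of $s$ is proportional to
\[
e^{-Ns^2}\prod_{i=1}^N\int_\R\exp\big(-\phi_\ell(\xi,s)-N\lambda_i^2\xi^2/2\big)\dd\xi .
\]
As $\lambda\to0$, dominated convergence shows that its mean tends to the mean $\mu(\ell)$ of the density $\pi_\ell\propto e^{-NU_\ell}$, where
\[
U_\ell(s):=s^2-\log\frac{W(s)+2\ell}{e^s+2},\qquad W(s):=\int_\R\frac{e^s+2}{e^s+2\cosh\xi}\dd\xi .
\]
The function $W$ is smooth and positive, and $W'>0$. The fraction inside the logarithm equals $\int e^{-\phi_\ell}\dd\xi$, which is log-concave by Lemma~\ref{lem:pl}. Hence $U_\ell''\ge2$.

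The functions $U_\ell$ do not depend on $N$. Their minimizers satisfy $|s_\ell|\le|U_\ell'(0)|/2\le C$ for $\ell\in[0,1]$. On $I_\ell:=[s_\ell-N^{-1/2},s_\ell+N^{-1/2}]$, smoothness and compactness give $U_\ell-U_\ell(s_\ell)\le C/N$. Also $\int e^{-N(U_\ell-U_\ell(s_\ell))}\le\sqrt{\pi/N}$. Therefore $\pi_\ell\ge c\sqrt N$ on $I_\ell$.

The function $\zeta:=2/(W+2\ell)$ is decreasing, and $\zeta'\le-c$ on $I_\ell$. For independent $S,S'\sim\pi_\ell$,
\[
\mu'(\ell)=N\operatorname{Cov}(S,\zeta(S))=\frac N2\,\E\big[(S-S')(\zeta(S)-\zeta(S'))\big]\le-c .
\]
The last step retains only the event $S,S'\in I_\ell$, since the integrand is nonpositive. For sufficiently small $\lambda$, the two posterior means thus differ by at least $c\eps=c\sqrt N\sigma\eps$. Since $N\ge n/2$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

Assumption~\ref{as:mis} and $R$ are invariant under common translations and dilations. We may assume that $p$ has mean zero and covariance between $I$ and $\kappa I$. Since $\eps\le1$, we have $\Delta\le Cn$.

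Set $Z_t:=\int e^{-G_t/2}$, which is finite and nondecreasing in $t$. Then $R(p,\ph)=-2\log Z_0$. For $0<\tau<T$, Proposition~\ref{prop:path} and~\eqref{eq:deriv} give $G_\tau-G_T\le(\eps^2/4)\log(T/\tau)$. Therefore
\begin{equation}\label{eq:split}
R(p,\ph)\le-2\log Z_T+\frac{\eps^2}4\log\frac T\tau+2\log\frac{Z_\tau}{Z_0}.
\end{equation}
We show that the first and last terms are at most $C\eps^2$ for cutoffs that do not depend on $\eps$.

Put $\varphi:=h-\min h$ and $\psi:=\hh-\min\hh$, and let $y_0$ minimize $\psi$. These nonnegative functions satisfy~\eqref{eq:mid}. By Lemma~\ref{lem:lc}(a), $\varphi\le Cn$ on the ball of radius $1/9$ about the origin.

\medskip\noindent\textbf{Large noise levels.} Let $(X,Y)$ be a $W_2$-optimal coupling of $p$ and $\ph$, and let $H$ denote differential entropy. The Gibbs variational inequality gives
\[
\log Z_T\ge H\Big(\frac{X+Y}2\Big)-\frac12\,\E\,G_T\Big(\frac{X+Y}2\Big)\ge-\frac{W_2^2(p,\ph)}{8T}.
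\]
The second step uses Lemma~\ref{lem:ot}(a), the identities $H(X)=\E h(X)$ and $H(Y)=\E\hh(Y)$, and the choice $d=(X-Y)/2$ in~\eqref{eq:G}.

We claim that $W_2^2(p,\ph)\le Cn^4\kappa\eps^2$. If $\sqrt n\,\eps\le c_0$, this follows from Theorem~\ref{thm:ratio} and Lemma~\ref{lem:lc}(b). Otherwise, note that~\eqref{eq:mid} implies
\[
\varphi(y/2)\le\psi(y)+Cn,\qquad\psi((x+y_0)/2)\le\varphi(x)+Cn .
\]
Integrating the second inequality gives $\int e^{-\psi}\ge e^{-Cn}\int e^{-\varphi}$. The first then shows that $Y/2$ has density at most $e^{Cn}p$. By Lemma~\ref{lem:lc}(a), $\Prob(\|Y\|>2u\sqrt{n\kappa})\le e^{Cn-u}$, so $\E\|Y\|^2\le Cn^3\kappa$. Thus $W_2^2(p,\ph)\le Cn^3\kappa\le Cn^4\kappa\eps^2$, proving the claim.

With $T:=n^4\kappa$, we conclude that $-2\log Z_T\le C\eps^2$.

\medskip\noindent\textbf{Small noise levels.} Let $\nu_t:=e^{-G_t/2}/Z_t$. We always have $G_0-G_\tau\le\Delta$. We will improve this by a factor $n$ outside a set of $\nu_\tau$-probability $C/n$.

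\emph{Step 1: small translations.} Inequality~\eqref{eq:mid} with $y=y_0$ gives $\varphi+\psi\le An$ on a ball of radius $1/18$, where $A$ is absolute. Move the origin to its center. Let $0<\rho\le1/(36n)$ and $\theta:=18\rho$. For $\|d\|\le\rho$, write
\[
(1-\theta)m=(1-\theta)(m+d)+\theta\big(-(1-\theta)d/\theta\big).
\]
The last point lies in the ball. Convexity and $\varphi\ge0$ give $\varphi((1-\theta)m)\le\varphi(m+d)+\theta An$, and the same holds for $\psi$. Hence
\[
\overline\nu(m):=e^{\theta An}\nu_0((1-\theta)m)
\]
dominates $\nu_0(m+d)$ for all $\|d\|\le\rho$, including $d=0$. Its integral is $e^{\theta An}(1-\theta)^{-n}\le1+Cn\rho$. Taking $\rho=\|d\|$ gives
\begin{equation}\label{eq:shift}
\|\nu_0-\nu_0(\cdot+d)\|_{L^1}\le Cn\|d\| .
\end{equation}
This holds for all $d$, since it is trivial for $\|d\|>1/(36n)$.

If $\eps\sqrt\tau\le\rho$, then $\|d_\tau\|\le\rho$ at every $m$, so $\overline\nu\ge e^{-G_\tau/2}/Z_0\ge\nu_\tau$. In that case every measurable set $\mathcal B$ satisfies
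\begin{equation}\label{eq:transfer}
\nu_\tau(\mathcal B)\le\nu_0(\mathcal B)+Cn\rho .
\end{equation}

\emph{Step 2: second differences.} Put $a_d(m):=G_0(m+d)-G_0(m)$ and
\[
\delta_d(m):=a_d(m)+a_{-d}(m)=a_d(m)-a_d(m-d)\ge0 .
\]
The left side of~\eqref{eq:shift} equals $\E_{\nu_0}|1-e^{-a_d/2}|$. Since $\eps\le1$, this gives $\nu_0(|a_{\pm d}|>\eps)\le Cn\|d\|/\eps$. Let $\Pi$ be the projection of $\R$ onto $[-\eps,\eps]$. A change of variables yields
\[
\int\big[\Pi(a_d(m))-\Pi(a_d(m-d))\big]\nu_0(m)\dd m=\int\Pi(a_d(m))\big[\nu_0(m)-\nu_0(m+d)\big]\dd m\le C\eps n\|d\| .
\]
The bracket on the left is nonnegative, and it equals $\delta_d(m)$ when both $|a_{\pm d}(m)|\le\eps$. Markov's inequality now gives
\begin{equation}\label{eq:second}
\nu_0(\delta_d>\eps^2)\le Cn\|d\|/\eps .
\end{equation}

\emph{Step 3: the cutoff.} Choose $\rho:=\eps/(36n^4)$ and $\sqrt\tau:=1/(36n^5)$, so that $\eps\sqrt\tau=\rho/n$. Let $e_1,\dots,e_n$ be the coordinate vectors, and let $\mathcal B$ be the set where $\delta_{\sqrt n\rho e_i}>\eps^2$ for some $i$. By~\eqref{eq:transfer} and~\eqref{eq:second}, $\nu_\tau(\mathcal B)\le C/n$.

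Fix $m\notin\mathcal B$ and $v\in\partial G_0(m)$. The convex function $d\mapsto G_0(m+d)-G_0(m)-\ip vd$ is nonnegative and is at most $\eps^2$ at the points $\pm\sqrt n\rho e_i$. Their convex hull contains the ball of radius $\rho$. Hence, for $\|d\|\le\rho$,
\[
k(d)+k(-d)-2k(0)=\delta_d(m)\le2\eps^2 .
\]
Together with~\eqref{eq:gap}, this gives $k(-d)-k(0)\le\Delta+2\eps^2$. If $d_\tau\ne0$, take $d=\rho d_\tau/\|d_\tau\|$ and use convexity of $k$ along this line:
\[
G_0(m)-G_\tau(m)\le k(0)-k(d_\tau)\le\frac{\|d_\tau\|}\rho\big(k(-d)-k(0)\big)\le\frac{\Delta+2\eps^2}{2n}\le C\eps^2 .
\]
If $d_\tau=0$, the left side is zero. By Jensen's inequality,
\[
2\log\frac{Z_\tau}{Z_0}\le\E_{\nu_\tau}[G_0-G_\tau]\le C\eps^2+\Delta\,\nu_\tau(\mathcal B)\le C\eps^2 .
\]
Since $T/\tau=36^2n^{14}\kappa$, inequality~\eqref{eq:split} gives $R(p,\ph)\le\frac14\eps^2\log\kappa+C\eps^2\log(2n)$. Together with Theorem~\ref{thm:main}, this proves the upper bounds.

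\medskip\noindent\textbf{Lower bounds.} Equation~\eqref{eq:gauss} gives $R^\ast\ge c\eps^2\min\{n,\log\kappa\}$. With $n=\lceil(\log\kappa)^2\rceil$ and $\kappa\to\infty$, it also shows that the coefficient $1/4$ is optimal. It remains to prove $R^\ast\ge c\eps^2\log(2n)$ for $\kappa=1$. For $n=1$, use $\mathcal N(0,1)$ and $\mathcal N(2\eps,1)$. For $n\ge2$, we use~\eqref{eq:iso}.

Under the probability density proportional to $e^{-f_a}$, the variable $w$ has density proportional to
\[
\Big(1+\frac w{N-1}\Big)_+^{N-1}\exp\big(-w_+^2/2-aw_+\big).
\]
This expression is at most $\exp(w-w_+^2/2)$ on $\R$ and at least $e^{-3/2}$ on $[0,1]$. Uniformly in $N\ge2$ and $a\in[0,1]$, the normalized density is therefore at least $c$ on $[0,1]$, and $\operatorname{Var}(w_+)\ge c$ and $\E w^2\le C$.

The covariance of $x$ is $(\lambda^2/N)\,\E(N-1+w)^2\,I$. It equals $I$ at $a=0$ for a choice of $\lambda$ with $c/N\le\lambda^2\le C/N$. The function $\Psi(a):=\log\int e^{-f_a}$ has $\Psi''=\operatorname{Var}(w_+)\ge c$. The divergence $R$ between the priors with potentials $f_0$ and $f_a$ is thus
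\[
\Psi(0)+\Psi(a)-2\Psi(a/2)\ge ca^2 .
\]

The map $\prox_{\sigma^2f_a}$ is the identity on the ball of radius $L:=\lambda(N-1)$. Outside this ball, it preserves direction and sends $\|z\|$ to
\[
L+\frac{\lambda^2}{\lambda^2+\sigma^2}\Big(\|z\|-L-\frac{a\sigma^2}\lambda\Big)_+ .
\]
The two denoisers therefore differ by at most $a\lambda\sigma^2/(\lambda^2+\sigma^2)\le a\sigma\min\{\lambda/\sigma,\sigma/\lambda\}$.

Take independent blocks of dimensions $N=2^j$ for $1\le j\le J:=\lfloor\log_2(n+2)\rfloor-1$. Make any remaining coordinates standard Gaussian under both priors. Then $p$ has identity covariance. Since $c2^{-j}\le\lambda_j^2\le C2^{-j}$, the squared denoiser distance is at most
\[
a^2\sigma^2\sum_{j=1}^J\min\{\lambda_j^2/\sigma^2,\sigma^2/\lambda_j^2\}\le Ca^2\sigma^2 .
\]
Assumption~\ref{as:mis} holds with $a=c\eps$, and additivity gives $R(p,\ph)\ge cJ\eps^2\ge c\eps^2\log(2n)$. \qed

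\subsection{Useful results for the main theorems}\label{app:useful}

Both propositions use Assumptions~\ref{as:lc}--\ref{as:mis} and a fixed midpoint $m$. Write $x_t:=m+d_t$ and $y_t:=m-d_t$.

\begin{proposition}\label{prop:path}
For every $t>0$, there are $v_t\in\partial h(x_t)$ and $w_t\in\partial\hh(y_t)$ with $w_t-v_t=2d_t/t$. Moreover, $\|d_t\|\le\eps\sqrt t/2$.
\end{proposition}

\begin{proof}
The first statement is the optimality condition for~\eqref{eq:G}. It implies that $z:=x_t+tv_t$ equals $y_t+tw_t$. Thus $x_t=D_{\sqrt t}(z)$ and $y_t=\Dh_{\sqrt t}(z)$, and Assumption~\ref{as:mis} bounds $x_t-y_t=2d_t$.
\end{proof}

\begin{proposition}\label{prop:orth}
For all $0<t<s$,
\[
0\le\ip{d_t}{d_s}\le\frac{\eps^2}2\,\frac{\log(s/t)}{1/t-1/s}.
\]
\end{proposition}

\begin{proof}
We have $-2d_t/t\in\partial k(d_t)$, and likewise for $s$. Monotonicity of $\partial k$ gives
\[
(1/t+1/s)\ip{d_t}{d_s}\ge\|d_t\|^2/t+\|d_s\|^2/s\ge0 .
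\]
For the upper bound, keep $t$ fixed and define, for $\tau>0$,
\[
E(\tau):=\min_x\Big\{h(x)-\ip{w_t}{x-y_t}+\frac{\|x-y_t\|^2}{2\tau}\Big\}.
\]
The minimizer is $D_{\sqrt\tau}(y_t+\tau w_t)$. Since $w_t\in\partial\hh(y_t)$, we have $\Dh_{\sqrt\tau}(y_t+\tau w_t)=y_t$ for every $\tau$. Assumption~\ref{as:mis} and Lemma~\ref{lem:moreau} give $-E'(\tau)\le\eps^2/(2\tau)$. Hence $E(t)-E(s)\le(\eps^2/2)\log(s/t)$.

At $\tau=t$, the minimizer is $x_t$. At $\tau=s$, we bound $E(s)$ by inserting $x_s$. Since $x_s-y_t=d_s+d_t$, this yields
\[
h(x_t)-h(x_s)+\ip{w_t}{d_s-d_t}+\frac{2\|d_t\|^2}t-\frac{\|d_s+d_t\|^2}{2s}\le\frac{\eps^2}2\log\frac st .
\]
Exchanging the two priors replaces $d$ by $-d$ and $w$ by $v$, so also
\[
\hh(y_t)-\hh(y_s)-\ip{v_t}{d_s-d_t}+\frac{2\|d_t\|^2}t-\frac{\|d_s+d_t\|^2}{2s}\le\frac{\eps^2}2\log\frac st .
\]
When these inequalities are added, the subgradients appear only through $w_t-v_t=2d_t/t$:
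\[
k(d_t)-k(d_s)+\frac2t\ip{d_t}{d_s+d_t}-\frac{\|d_s+d_t\|^2}s\le\eps^2\log\frac st .
\]
The subgradient inequality gives $k(d_t)-k(d_s)\ge(2/s)\ip{d_s}{d_s-d_t}$. Substituting and rearranging, we obtain
\[
2\Big(\frac1t-\frac1s\Big)\big(\ip{d_t}{d_s}+\|d_t\|^2\big)+\frac{\|d_s-d_t\|^2}s\le\eps^2\log\frac st .
\]
Dropping the two squared norms proves the claim.
\end{proof}

\subsection{Background material}\label{app:back}

\begin{lemma}[Moreau envelopes~\cite{bc,ags}]\label{lem:moreau}
Let $f:\R^n\to\R$ be convex. Then $x=\prox_{tf}(y)$ if and only if $(y-x)/t\in\partial f(x)$. The map $\prox_{tf}(y)$ is nonexpansive in $y$ and continuous in $t>0$. The function $t\mapsto\min_x\{f(x)+\|x-y\|^2/(2t)\}$ has derivative $-\|\prox_{tf}(y)-y\|^2/(2t^2)$. It tends to $f(y)$ as $t\to0$ and to $\inf f$ as $t\to\infty$.
\end{lemma}

\begin{lemma}[Pr\'ekopa--Leindler~\cite{prekopa}]\label{lem:pl}
If nonnegative measurable functions on $\R^n$ satisfy $F((x+y)/2)\ge\sqrt{F_1(x)F_2(y)}$ for all $x,y$, then $\int F\ge(\int F_1\int F_2)^{1/2}$. Marginals of log-concave functions are log-concave.
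\end{lemma}

\begin{lemma}[Localization~{\cite[Theorem~2.7]{kls}}]\label{lem:kls}
Let $f_1,\dots,f_4$ be nonnegative continuous functions on $\R^n$. Suppose that
\[
\int f_1\dd\omega\int f_2\dd\omega\le\int f_3\dd\omega\int f_4\dd\omega
\]
whenever $\omega$ is length measure on a segment, weighted by the exponential of an affine function. Then the inequality holds for $\mathrm d\omega=F\dd x$, for every compactly supported log-concave $F$.
\end{lemma}

\begin{lemma}[John--Str\"omberg~\cite{stromberg}]\label{lem:js}
Let $f:[0,1]\to\R$ be measurable and let $\eta>0$. Suppose every subinterval $I$ has a number $a_I$ such that $|\{x\in I:|f(x)-a_I|>\eta\}|\le|I|/4$. Then there is a number $a$ such that $|\{x\in[0,1]:|f(x)-a|>u\eta\}|\le Ce^{-cu}$ for all $u>0$.
\end{lemma}

\begin{lemma}\label{lem:lc}
Let $X$ have a log-concave density $p$ with mean zero and covariance between $I$ and $\kappa I$.
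\begin{enumerate}
\item[(a)] We have $p(x)\ge e^{-Cn}\max p$ for $\|x\|\le1/9$, and $\Prob(\|X\|>u\sqrt{n\kappa})\le e^{1-u}$ for $u>0$.
\item[(b)] Every probability density $q$ satisfies $W_2^2(q,p)\le Cn\kappa\,\chi^2(q\|p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), see~\cite[Theorem~5.14 and Lemma~5.17]{lv}, applying the former after a linear change of variables. For (b), the Poincar\'e constant satisfies $C_P\le C\,\E\|X\|^2\le Cn\kappa$~\cite{kls,bobkov}, and $W_2^2\le2C_P\chi^2$ by~\cite[Theorem~1.1]{liu}. If $p$ is not smooth, first convolve both densities with a Gaussian and then let its variance tend to zero. Convolution preserves log-concavity and does not increase $\chi^2$.
\end{proof}

\begin{lemma}[Optimal transport~\cite{mccann,ov,bl}]\label{lem:ot}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(X,Y)$ be a $W_2$-optimal coupling of densities with finite second moments and entropies. Then $(X+Y)/2$ has a density, and $H((X+Y)/2)\ge(H(X)+H(Y))/2$.
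\item[(b)] Let $p=e^{-f}$ be a probability density with $f-\|\cdot\|^2/(2\sigma^2)$ convex. Then $W_2^2(q,p)\le2\sigma^2\KL(q\|p)$ for every probability density $q$.
\end{enumerate}
\end{lemma}

\end{document}
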